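# The Computational Price of Corruption in Linear Regression and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an efficient learner loses per unit of reward corruption in $d$-dimensional linear regression and linear contextual bandits. With few arms, exponential-time algorithms lose only a constant. Known polynomial-time guarantees that are additive in the corruption lose at least $\sqrt d$, unless the features have light tails or the noise is symmetric. We determine the trade-off between this price and running time when the features are anti-concentrated. For every $r\le d$, we give an estimator that runs in time $n^{O(r)}$ on $n$ samples and has price $O((d/r)^{1/4})$. In particular, regret $\tilde O(\sqrt{dT}+d^{1/4}C)$ is achievable in polynomial time for diverse contexts, without knowing the corruption budget $C$. We prove that the whole trade-off is optimal up to $d^{o(1)}$ in the statistical query and low-degree models, even if the statistical error may grow by any polynomial in $d$. Finally, if learning parity with noise needs near-exponential time, no polynomial-time algorithm has a constant or polylogarithmic price, even with two arms.

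## 1 INTRODUCTION

A linear contextual bandit learner repeatedly chooses among actions whose mean rewards are linear in known features. In applications, some of the feedback is wrong because of click fraud, faulty records or manipulation. The standard model lets an adversary shift the observed rewards by a total amount $C$, and asks for regret
$$
\mathrm{poly}(d)\sqrt T+\Lambda\cdot C .
$$
We call $\Lambda$ the *price of corruption*. The regression analogue is error $\mathrm{poly}(d)/\sqrt n+\Lambda\varepsilon$, where $\varepsilon=C/n$ is the average corruption.

With many arms, the price must grow with $d$ for statistical reasons (Bogunovic et al., 2021; Liu et al., 2024). With two arms, this obstruction disappears: against an adversary that does not see the current action, Exp4 over a net of linear policies has $\Lambda=O(1)$. However, it needs time exponential in $d$. The efficient alternatives rely on least squares, possibly with a weight on each sample. They either have $\Lambda\ge\sqrt d$ or replace $\Lambda C$ by $\sqrt{CT}$. This gap raises the following question.

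*What is the smallest price of corruption that a polynomial-time learner can achieve, and how quickly does it fall as more time is allowed?*

We answer this question for anti-concentrated features. Our contributions are as follows.

1. **An estimator that breaks the $\sqrt d$ barrier.** For each $r\in[d]$, we give a convex program of size $n^{O(r)}$ with error $\tilde O(\sqrt{d/n})+O((d/r)^{1/4}\varepsilon)$. It needs no higher moments of the features, no symmetry of the noise and no knowledge of $\varepsilon$. It yields a bandit algorithm with regret $\tilde O(\sqrt{dT})+O((d/r)^{1/4}C)$.

2. **A matching lower bound.** For $r=d^\beta$, improving the price by any power of $d$ requires $\exp(d^{\beta+\Omega(1)})$ statistical queries, or degree $d^{\beta+\Omega(1)}$. In these models, the polynomial-time price is therefore $d^{1/4\pm o(1)}$, and a constant price needs $\exp(d^{1-o(1)})$ queries.

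3. **Hardness for unrestricted algorithms.** Under a standard assumption on learning parity with noise (LPN), every polynomial-time algorithm for general contexts has price $d^{\Omega(1/(\log\log d)^2)}$. This holds even if $\sqrt T$ is relaxed to $T^{0.99}$.

To our knowledge, these are the first matching bounds on the computational price of corruption in this model. The upper bounds need anti-concentration, and we do not determine the exponent without it. Complete proofs are in the Appendix.

### 1.1 Related works

| | Regret, up to logarithms | Time | Contexts | Adversary |
|---|---|---|---|---|
| He et al. (2022) | $d\sqrt T+dC$ | polynomial | arbitrary | strong |
| Liu et al. (2024) | $d\sqrt T+\sqrt d\,C$ | polynomial | fixed arms | weak |
| Foster et al. (2020) | $\sqrt{dT}+\sqrt{CT}$ | polynomial | arbitrary | oblivious |
| Exp4 (Auer et al., 2002) | $\sqrt{dT}+C$ | $T^{O(d)}$ | arbitrary | weak |
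| **Theorem 2, $r=1$** | $\sqrt{dT}+d^{1/4}C$ | polynomial | diverse | strong |
| **Theorem 2** | $\sqrt{dT}+(d/r)^{1/4}C$ | $(dT)^{O(r)}$ | diverse | strong |

*Table 1: Guarantees for a constant number of arms. A strong adversary sees the current action and a weak one does not. "Diverse" means Assumption 2 with constant $\varphi$ and $\rho=O(d)$.*

**Corruption-robust bandits.** He et al. (2022) obtain price $d$ by weighting each sample according to its uncertainty. This matches the many-armed lower bound of Bogunovic et al. (2021), who also analyse greedy least squares under diverse contexts. Greedy play under diversity goes back to Kannan et al. (2018) and Bastani et al. (2021). We use the same decision rule with a different estimator. Remark 1 shows that least squares pays $\sqrt d$ even under diversity.

**Robust linear regression.** For Gaussian features and noise, Huber-type estimators have error nearly linear in $\varepsilon$ (Dalalyan and Thompson, 2019). Under certifiable moment bounds, sum-of-squares methods achieve a fractional power of $\varepsilon$ (Klivans et al., 2018; Bakshi and Prasad, 2021). We assume only an $L_1$–$L_2$ form of the small-ball condition of Mendelson (2015), and we allow asymmetric noise, as arises from binary rewards. Our analysis uses Maurey's sampling argument (Pisier, 1981). The idea of taking sample points as test directions also appears in work of Hopkins and Tiegel (2026) on $2\to q$ norms.

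**Computational lower bounds.** Our hard distributions use hidden-direction moment matching (Diakonikolas et al., 2017). We analyse them through moments of pairwise correlations, as in Brennan et al. (2021). Earlier statistical query bounds for robust regression concern the dependence on $\varepsilon$ under Gaussian features (Diakonikolas et al., 2019, 2026). Our LPN reduction uses polynomial features, as in Daniely (2016). It also uses a Vandermonde map from dense to sparse equations, as in Jain et al. (2024); see also Bangachev et al. (2024).

## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|v\|$ for the Euclidean norm, and $\|v\|_H^2=v^\top Hv$. The average over a sample of size $n$ is denoted by $\hat{\mathbb E}$. A variable $\xi$ is 1-sub-Gaussian if $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for all real $s$.

**Corrupted regression.** The learner observes fixed vectors $x_1,\dots,x_n\in\mathbb R^d$ and responses
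$$
y_i=\langle\theta_\star,x_i\rangle+\xi_i+c_i .
$$
The $\xi_i$ are independent and 1-sub-Gaussian. The corruptions $c_i$ are arbitrary and may depend on all of the features and noise. Let $\varepsilon=\hat{\mathbb E}|c|$ and $\hat\Sigma=\hat{\mathbb E}[xx^\top]$.

**Assumption 1 (Anti-concentration).** The matrix $\hat\Sigma$ is invertible, and for some $\varphi\in(0,1]$,
$$
\hat{\mathbb E}|\langle v,x\rangle|\ge\varphi\|v\|_{\hat\Sigma}\qquad\text{for all }v\in\mathbb R^d .
$$

**Corrupted contextual bandits.** In round $t\in[T]$, the learner sees a context $(x_{t,a})_{a\in[K]}$ and chooses an arm $a_t$. It observes $\langle\theta_\star,x_{t,a_t}\rangle+\xi_{t,a_t}+c_t$.

The tuples $(x_{t,a},\xi_{t,a})_{a\in[K]}$ are drawn afresh from a fixed distribution in each round. Each $\xi_{t,a}$ is 1-sub-Gaussian given the context, and $|\langle\theta_\star,x_{t,a}\rangle|\le1$. The adversary chooses $c_t$ after seeing $a_t$, subject to $\sum_t|c_t|\le C$. The regret is
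$$
\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_a\langle\theta_\star,x_{t,a}\rangle-\langle\theta_\star,x_{t,a_t}\rangle\Big).
$$

**Assumption 2 (Diverse contexts).** There are $\Sigma\succ0$, $\varphi\in(0,1]$ and $\rho\ge 1$, all unknown to the learner, such that $\|x_{t,a}\|_{\Sigma^{-1}}^2\le\rho$ and, for all $v$,
$$
\mathbb E\max_a\langle v,x_{t,a}\rangle^2\le\|v\|_\Sigma^2,\qquad
\mathbb E\min_a|\langle v,x_{t,a}\rangle|\ge\varphi\|v\|_\Sigma .
$$

For example, the last inequality holds with $\varphi=1/(8KD)$ if every $\langle v,x_{t,a}\rangle/\|v\|_\Sigma$ has density at most $D$.

## 3 ROBUST LINEAR REGRESSION WITH PROBES

### 3.1 The Probe Estimator

**Remark 1 (Least squares pays $\sqrt d$).** Let $\theta_\star=0$ and $\varepsilon\le1/d$. With probability $1-\varepsilon$, draw $x$ uniformly from $\{\pm1\}^d$. Otherwise, set $x$ to a fixed vertex $u$ and corrupt its response by $1$. The population least squares solution is $\varepsilon u/(1-\varepsilon+\varepsilon d)$, whose norm is at least $\varepsilon\sqrt d/2$. All points have comparable leverage, so weighting by leverage does not help.

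In this example, the estimate makes a large prediction at one of the sample points. Anti-concentration lets us check the prediction in any single direction at constant price. Our estimator performs this check in a family of directions built from the sample.

Change coordinates so that $\hat\Sigma=I$, and define
$$
\omega_i=\min\{1,\sqrt d/\|x_i\|\},\qquad z_i=\omega_ix_i,\qquad H=\hat{\mathbb E}[\omega xx^\top].
$$
A *probe* is an average of $r$ elements of $\{\pm z_1,\dots,\pm z_n\}$, with repetitions allowed. There are at most $(2n)^r$ probes. For each probe $a$, solve the linear program
$$
h^a\in\arg\min\big\{\|h\|_\infty:\ h\in\mathbb R^n,\ \hat{\mathbb E}[hx]=a\big\}.
$$
For a confidence level $\delta\in(0,1)$, let $\iota=\ln(8n/\delta)$ and $\gamma=4\sqrt{d\iota/n}$.

**Optimisation problem $\mathtt{Probe}(r)$.** Minimise $t$ over $(\theta,e,t)\in\mathbb R^d\times\mathbb R^n\times\mathbb R$ subject to
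$$
\hat{\mathbb E}|e|\le t, \tag{1}
$$
$$
\big\|\hat{\mathbb E}[z\,(y-\langle\theta,x\rangle-e)]\big\|_{H^{-1}}\le\gamma, \tag{2}
$$
$$
\big|\hat{\mathbb E}[h^a(y-\langle\theta,x\rangle)]\big|\le t\,\|h^a\|_\infty\quad\text{for every probe }a. \tag{3}
$$
Return the minimiser $\hat\theta$ in the original coordinates.

This is a second-order cone program of size $n^{O(r)}$. It uses neither $\varepsilon$ nor $\varphi$. As usual, we ignore the numerical error of the convex solver.

**Theorem 1.** *Suppose Assumption 1 holds, and let $r\in[d]$. With probability at least $1-\delta$, for all corruptions simultaneously, $\mathtt{Probe}(r)$ satisfies*
$$
\|\hat\theta-\theta_\star\|_{\hat\Sigma}\le\frac8{\varphi^2}\left(\Big(\frac dr\Big)^{1/4}\varepsilon+4\sqrt{\frac{d\iota}n}\right).
$$

*Proof sketch.* Ignore the noise, and take $r=1$ and constant $\varphi$. Constraint (3) forces the error $v=\hat\theta-\theta_\star$ to satisfy $\max_i|\langle v,z_i\rangle|\lesssim\varepsilon\sqrt d$. Constraint (2) gives $\|v\|^2\lesssim\varepsilon\max_i|\langle v,z_i\rangle|$. Hence $\|v\|^2\lesssim\varepsilon^2\sqrt d$. Averaging $r$ points replaces $\sqrt d$ by $\sqrt{d/r}$. ∎

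### 3.2 Using the Estimator in Contextual Bandits

**Algorithm 1 (Greedy with probes).**

1. Set $\hat\theta_0=0$.
2. In epoch $j=1,2,\dots$, play $a_t\in\arg\max_a\langle\hat\theta_{j-1},x_{t,a}\rangle$ for $2^j$ rounds, breaking ties by index.
3. At the end of the epoch, compute $\hat\theta_j$ by running $\mathtt{Probe}(r)$ with $\delta=1/T$ on the data of that epoch. If $\hat\Sigma$ is singular, set $\hat\theta_j=0$.

**Theorem 2.** *Suppose Assumption 2 holds, and let $r\in[d]$. Algorithm 1 runs in time $K(dT)^{O(r)}$ and satisfies*
$$
\mathbb E\,\mathrm{Reg}_T=O\left(\frac{\sqrt{dT\log T}+(d/r)^{1/4}C}{\varphi^3}+\frac{\rho\log(dT)}{\varphi^2}\right).
$$

The choice $r=1$ gives price $O(d^{1/4})$ in polynomial time. The choice $r=d$ recovers a constant price.

## 4 WHY THE FOURTH ROOT IS THE LIMIT

We use two standard models of restricted computation.

A *statistical query* algorithm with sample size $n$ submits functions $\psi(x,y)\in[0,1]$. If $\psi$ has mean $p$, the oracle $\mathrm{VSTAT}(n)$ may return any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ (Feldman et al., 2017).

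A statistic of $n$ samples has *degree at most $q$* if it is a sum of functions that each depend on at most $q$ samples. This class contains all polynomials of degree $q$ in the data.

Let $P_0$ be the uniform distribution on $\{\pm1\}^d\times\{\pm1\}$.

**Theorem 3.** *Fix $\beta\in[0,1)$, $\zeta\in(0,\frac{1-\beta}4)$ and an integer $M\ge1$. Let $k=\lceil M/\zeta\rceil$, and let $q$ be the largest even integer not exceeding $d^{\beta+2\zeta}$. There is $\kappa>0$, depending only on $k$, such that the following holds for all large $d$.*

*For every $0<\varepsilon\le d^{-k-2}$, there are distributions $P_u$ and vectors $\theta_u$, indexed by $u\in\{\pm1\}^d$, with*
$$
\|\theta_u\|=\kappa\,\varepsilon\,d^{(1-\beta)/4-\zeta}.
$$
*They have the following properties for uniformly random $u$ and every $n\le d^M/\varepsilon^2$.*

*(a) Under every $P_u$, we have $\mathbb E[xx^\top]=I$ and $\mathbb E|\langle v,x\rangle|\ge\|v\|/3$ for all $v$. Moreover, $|\langle\theta_u,x\rangle|\le1$ and*
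$$
\mathbb E\,\big|\mathbb E[y\mid x]-\langle\theta_u,x\rangle\big|\le2\varepsilon .
$$

*(b) Consider any algorithm making at most $2^q$ queries to $\mathrm{VSTAT}(n)$. With probability at least $1-2^{-q}$, the means under $P_0$ are valid answers for $P_u$ to all of its queries. Against such an oracle, its estimate satisfies $\|\hat\theta-\theta_u\|\ge\|\theta_u\|$ with probability at least $\frac12-2^{-q}$.*

*(c) Every statistic $f$ of degree at most $q$ satisfies*
$$
\big|\mathbb E_u\mathbb E_{P_u^{n}}f-\mathbb E_{P_0^{n}}f\big|^2\le8d^{-\zeta}\,\mathrm{Var}_{P_0^{n}}f .
$$

At $n=d^M/\varepsilon^2$, a guarantee of the form $\Lambda\varepsilon+d^{M/2}/\sqrt n$ gives error $O(\Lambda\varepsilon)$. Part (b) then forces $\Lambda=\Omega(d^{(1-\beta)/4-\zeta})$. Since $\zeta$ and $M$ are arbitrary, this matches Theorem 1 at $r=d^\beta$. The same testing problem limits bandit algorithms.

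**Corollary 4.** *In Theorem 3, take $\varepsilon=d^{-k-2}$ and $T=d^M/\varepsilon^2$. Suppose that a two-armed algorithm, which may know $C$, has expected regret at most $d^{M/2}\sqrt T+\Lambda C$ whenever Assumption 2 holds with $\varphi=1/3$ and $\rho=d$. If $\Lambda=o(d^{(1-\beta)/4-\zeta})$, then one run of the algorithm distinguishes $P_u^T$ from $P_0^T$ with error probability at most $0.05$, for every $u$ and all large $d$.*

Thus a bandit algorithm that beats Theorem 2 by a power of $d$, in comparable time, would solve a problem that is hard in both models.

**Remark 2 (Where the exponent comes from).** The corrupted points in our construction are shifted by a distance $A$ along a hidden direction. They cancel a linear signal of size about $A\varepsilon$. The shift changes the inner product of two corrupted points by $A^2$, while typical inner products have size $\sqrt d$. So the corrupted points remain hidden as long as $A\ll d^{1/4}$.

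## 5 HARDNESS FOR UNRESTRICTED ALGORITHMS

Theorem 3 concerns restricted models and the rate $1/\sqrt n$. We now remove both restrictions, at the cost of a smaller lower bound.

An LPN sample with secret $s\in\mathbb F_2^L$ is a pair $(\ell,y)$. Here $\ell$ is a uniform linear functional on $\mathbb F_2^L$, and $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid\ell]=\frac12(-1)^{\ell(s)}$.

**Assumption 3 (LPN).** There is $c_0>0$ with the following property. For all large $L$, every algorithm running in time $2^{c_0L/\log L}$ has advantage less than $1/2$ in distinguishing LPN samples with a uniform secret from uniform pairs.

This says that the algorithm of Blum et al. (2003) is optimal up to the constant in its exponent.

**Theorem 5.** *Suppose Assumption 3 holds. For every integer $M\ge1$, there is $c>0$ such that no two-armed algorithm with running time $(dT)^M$ guarantees*
$$
\mathbb E\,\mathrm{Reg}_T\le d^M\,T^{1-1/M}+d^{\,c/(\log\log d)^2}\,C .
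$$
*This holds even for i.i.d. contexts of unit norm, $\|\theta_\star\|\le1$ and known $C$.*

The contexts in this construction need not satisfy Assumption 2 with constant $\varphi$. The adversary is oblivious, so Exp4 has regret $\tilde O(\sqrt{dT})+O(C)$ on the same instances.

*Proof sketch.* We construct a polynomial of degree $m$ that is within relative $L_1$ distance $2^{-m}$ of a combination of much longer parities. Labels whose mean is that combination can be generated from LPN samples. In a suitable feature space, the polynomial is a linear reward and the difference is a small corruption. A learner with price well below $2^m$ would therefore predict pseudorandom labels. ∎

## 6 CONCLUSION

For anti-concentrated features, time $n^{O(r)}$ suffices for a price of corruption of order $(d/r)^{1/4}$. This trade-off is optimal up to $d^{o(1)}$ in the statistical query and low-degree models. Under LPN, the dimension-free price of exponential weights cannot be attained by any polynomial-time algorithm.

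Two questions remain open. The first is whether price $d^{1/4}$ is achievable without anti-concentration, as our lower bound still applies there but our algorithm does not. The second is whether the sharp exponent can be derived from a standard cryptographic assumption.

---

# Appendix

## A Proof of Section 3

### A.1 Proof of Theorem 1

We work in the coordinates where $\hat\Sigma=I$. Then $\|z_i\|\le\sqrt d$ and $\hat{\mathbb E}\|x\|\le\sqrt d$.

**Step 1: consequences of anti-concentration.** Since $1/\omega_i\le1+\|x_i\|/\sqrt d$, we have $\hat{\mathbb E}[1/\omega]\le2$. By Cauchy–Schwarz,
$$
\varphi^2\|v\|^2\le(\hat{\mathbb E}|\langle v,x\rangle|)^2\le2\,\hat{\mathbb E}[\omega\langle v,x\rangle^2].
$$
Together with $\omega_i\le1$, this gives
$$
\tfrac{\varphi^2}2I\preceq H\preceq I. \tag{4}
$$
By linear programming duality, every probe satisfies
$$
\|h^a\|_\infty=\sup_{v\ne0}\frac{\langle a,v\rangle}{\hat{\mathbb E}|\langle v,x\rangle|}\le\frac{\|a\|}\varphi. \tag{5}
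$$

**Step 2: the true parameter is feasible.** The vectors $z_i$ and $h^a$ depend only on the features. Let $\eta=\sqrt{2r\iota/n}$. For each probe,
$$
\mathbb P\big(|\hat{\mathbb E}[h^a\xi]|>\eta\|h^a\|_\infty\big)\le2e^{-r\iota}\le(2n)^{-r}\delta/2 .
$$
Next, $\hat{\mathbb E}[zz^\top]\preceq H$ because $\omega_i^2\le\omega_i$. Hence, for each unit vector $w$, the variable $\langle w,H^{-1/2}\hat{\mathbb E}[z\xi]\rangle$ is sub-Gaussian with variance proxy $1/n$. Take a $\frac12$-net of the sphere of size at most $5^d$. With probability at least $1-\delta/2$,
$$
\|\hat{\mathbb E}[z\xi]\|_{H^{-1}}\le2\sqrt{\frac{2(d\ln5+\ln(2/\delta))}n}\le\gamma .
$$
All of these bounds hold together with probability at least $1-\delta$, on an event that does not involve the corruptions. On this event, $(\theta_\star,c,t_\star)$ is feasible for $t_\star=\varepsilon+\eta$. So the minimiser $(\hat\theta,\hat e,\hat t)$ has $\hat t\le t_\star$.

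**Step 3: comparing the two solutions.** Put
$$
v=\hat\theta-\theta_\star,\qquad V=\|v\|_H,\qquad m=\hat{\mathbb E}[(c-\hat e)z].
$$
Subtracting the two instances of (3) and using (5) gives
$$
|\langle v,a\rangle|\le\frac{2t_\star}\varphi\|a\|\quad\text{for every probe }a. \tag{6}
$$
Subtracting the two instances of (2) gives $\|Hv-m\|_{H^{-1}}\le2\gamma$. With (4), this implies
$$
V^2\le\langle v,m\rangle+2\gamma V,\qquad\|m\|\le\|m\|_{H^{-1}}\le V+2\gamma. \tag{7}
$$

**Step 4: a random probe.** By (1), $\hat{\mathbb E}|c-\hat e|\le2t_\star$. Hence $m/(2t_\star)$ is the mean of some distribution on $\{\pm z_1,\dots,\pm z_n\}$. Let $a$ be the average of $r$ independent draws from this distribution. Then $a$ is a probe, and $\mathbb E\|a-\mathbb Ea\|^2\le d/r$. Taking expectations in (6),
$$
\langle v,m\rangle=2t_\star\,\mathbb E\langle v,a\rangle\le\frac{4t_\star^2}\varphi\,\mathbb E\|a\|\le\frac{2t_\star}\varphi\|m\|+\frac{4t_\star^2}\varphi\sqrt{\frac dr}.
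$$

**Step 5: solving for the error.** Substituting this into (7),
$$
V^2\le\Big(\frac{2t_\star}\varphi+2\gamma\Big)V+\frac{4t_\star\gamma}\varphi+\frac{4t_\star^2}\varphi\sqrt{\frac dr}.
$$
For nonnegative numbers, $V^2\le b_0V+b_1+b_2$ implies $V\le b_0+\sqrt{b_1}+\sqrt{b_2}$. Also, $\sqrt{4t_\star\gamma/\varphi}\le t_\star/\varphi+\gamma$. Since $\varphi\le1$ and $r\le d$, we obtain
$$
V\le3\gamma+\frac{5t_\star}\varphi\Big(\frac dr\Big)^{1/4}\le\frac5\varphi\Big(\frac dr\Big)^{1/4}\varepsilon+\frac{20}\varphi\sqrt{\frac{d\iota}n}.
$$
The last step uses $(d/r)^{1/4}\eta\le\sqrt{2d\iota/n}$. Finally, (4) gives $\|v\|\le\sqrt2\,V/\varphi$, which proves the theorem. ∎

### A.2 Proof of Theorem 2

Fix a completed epoch $j$ of length $n=2^j$, and condition on all earlier epochs. The played features $x$ are then i.i.d., and Assumption 2 gives
$$
\mathbb E[xx^\top]\preceq\Sigma,\qquad\mathbb E|\langle v,x\rangle|\ge\varphi\|v\|_\Sigma,\qquad\|x\|^2_{\Sigma^{-1}}\le\rho .
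$$

**Step 1: the sample is anti-concentrated.** By Fact D.1(iv), $\hat\Sigma\preceq2\Sigma$ except with probability $d(e/4)^{n/\rho}$. Let
$$
Z=\sup_{\|v\|_\Sigma=1}(\mathbb E-\hat{\mathbb E})|\langle v,x\rangle| .
$$
Symmetrisation and contraction give $\mathbb EZ\le2\sqrt{\rho/n}$. Changing one sample changes $Z$ by at most $\sqrt\rho/n$. By McDiarmid's inequality,
$$
Z\le2\sqrt{\rho/n}+\sqrt{\rho\ln T/(2n)}
$$
except with probability $1/T$.

Thus there is $n_0=O(\rho\varphi^{-2}\log(dT))$ such that, for $n\ge n_0$, with probability at least $1-2/T$,
$$
\|v\|_{\hat\Sigma}\ge\hat{\mathbb E}|\langle v,x\rangle|\ge\tfrac\varphi2\|v\|_\Sigma\ge\tfrac\varphi3\|v\|_{\hat\Sigma}\qquad\text{for all }v. \tag{8}
$$

**Step 2: estimation error.** The actions within an epoch do not depend on the rewards of that epoch. So, given its contexts, the noise variables of the played arms are independent and 1-sub-Gaussian. Let $C_j$ be the total corruption in the epoch. By Theorem 1 and (8), with probability at least $1-3/T$,
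$$
\|\hat\theta_j-\theta_\star\|_\Sigma=O(\varphi^{-3})\left(\Big(\frac dr\Big)^{1/4}\frac{C_j}{2^j}+\sqrt{\frac{d\log T}{2^j}}\right). \tag{9}
$$

**Step 3: summing over epochs.** Given $\hat\theta_j$, a round of epoch $j+1$ has expected regret at most
$$
2\,\mathbb E\max_a|\langle\hat\theta_j-\theta_\star,x_{t,a}\rangle|\le2\|\hat\theta_j-\theta_\star\|_\Sigma .
$$
Its regret is also always at most $2$. Multiply (9) by $2^{j+2}$ and sum over $j$, using $\sum_jC_j\le C$ and $\sum_j2^{j/2}=O(\sqrt T)$. The initial epochs contribute $O(n_0)$, and the failure events contribute $O(1)$. This proves the regret bound.

The algorithm solves $O(\log T)$ convex programs of size $(dT)^{O(r)}$, which gives the running time. ∎

## B Proof of Section 4

### B.1 Proof of Theorem 3

In this proof, densities and unmarked expectations refer to the uniform distribution. For $z\in\{\pm1\}^d$, let $e_j(z)=\sum_{|S|=j}\prod_{i\in S}z_i$. For a function $g$ on the cube, let $g^{\le k}$ and $g^{>k}$ be its Fourier parts of degree at most $k$ and greater than $k$.

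**Step 1: construction.** Let $\lambda=d^{-(1+\beta)/4-\zeta}$, and let $\tau_i=i/k$ for $0\le i\le k$. The Vandermonde matrix of the $\tau_i$ is invertible. Hence there are $b_0,\dots,b_k$ and $\kappa\in(0,1]$, depending only on $k$, such that
$$
\sum_i|b_i|=1,\qquad\sum_ib_i\tau_i^j=-\kappa\,\mathbb I\{j=1\}\quad(0\le j\le k).
$$
Define
$$
D_i(z)=\prod_{l=1}^d(1+\lambda\tau_iz_l),\qquad W=\sum_i|b_i|D_i,\qquad R=\sum_ib_iD_i .
$$
Each $D_i$ is a probability density. So $W$ is a probability density and $|R|\le W$. Expanding the products,
$$
W=\sum_jw_je_j,\qquad R=\sum_jr_je_j,\qquad|w_j|,|r_j|\le\lambda^j,\qquad R^{\le k}=-\kappa\lambda e_1 .
$$
For $u\in\{\pm1\}^d$, write $z=(u_lx_l)_{l\le d}$ and set
$$
G_u(x,y)=W^{>k}(z)+yR^{>k}(z),\qquad\theta_u=\kappa\varepsilon\lambda u,\qquad p(x)=\langle\theta_u,x\rangle .
$$
The norm of $\theta_u$ is as stated. Let $P_u$ have density
$$
1+\varepsilon G_u=\big(1-\varepsilon W^{\le k}+y\,p\big)+\varepsilon(W+yR).
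$$
We have $|W^{\le k}|\le2d^k$ and $|p|\le\varepsilon d$. Since $\varepsilon\le d^{-k-2}$, the first bracket is at least $1/2$ for large $d$. The second is nonnegative, and $\mathbb EG_u=0$. Thus $P_u$ is a probability distribution.

**Step 2: part (a).** The density of $x$ under $P_u$ is $\mu=1+\varepsilon W^{>k}\ge1/2$. Since $k\ge2$, the second moments of $x$ are those of the uniform distribution. By Fact D.1(i),
$$
\mathbb E_{P_u}|\langle v,x\rangle|\ge\frac{\|v\|}{2\sqrt2}\ge\frac{\|v\|}3 .
$$
The conditional mean of the label is $\bar y(x)=(p+\varepsilon R)/\mu$. Also, $\mathbb E|\mu-1|\le\varepsilon(1+2d^k)\le3\varepsilon d^k$. Therefore
$$
\mathbb E_{P_u}|\bar y-p|=\mathbb E|\varepsilon R+p(1-\mu)|\le\varepsilon+3\varepsilon^2d^{k+1}\le2\varepsilon .
$$

**Step 3: pairwise correlations.** Let $u,u'$ be independent and uniform. Their coordinatewise product $s$ is uniform, and orthogonality of characters gives
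$$
\langle G_u,G_{u'}\rangle=\sum_{j>k}(w_j^2+r_j^2)\,e_j(s).
$$
By Fact D.1(ii), $\|e_j\|_q\le q^{j/2}\binom dj^{1/2}\le(qd)^{j/2}$. Our parameters satisfy $\lambda^2\sqrt{qd}\le d^{-\zeta}$. Hence, for large $d$,
$$
\big(\mathbb E_{u,u'}|\langle G_u,G_{u'}\rangle|^q\big)^{1/q}\le2\sum_{j>k}d^{-\zeta j}\le4d^{-\zeta(k+1)}=:\chi . \tag{10}
$$
Since $\zeta k\ge M$ and $n\le d^M/\varepsilon^2$, we have
$$
n\varepsilon^2\chi\le4d^{-\zeta}. \tag{11}
$$

**Step 4: part (b).** Fix a query $\psi$, with means $p_0$ under $P_0$ and $p_u$ under $P_u$. Let $\bar\psi=\psi-p_0$ and $\Delta_u=p_u-p_0=\varepsilon\langle\bar\psi,G_u\rangle$. As $q$ is even, Cauchy–Schwarz and (10) give
$$
\mathbb E_u\Delta_u^q=\varepsilon^q\big\langle\bar\psi^{\otimes q},\mathbb E_uG_u^{\otimes q}\big\rangle
\le\varepsilon^q\|\bar\psi\|_2^q\big(\mathbb E_{u,u'}\langle G_u,G_{u'}\rangle^q\big)^{1/2}
\le\big(\varepsilon^2\chi\|\bar\psi\|_2^2\big)^{q/2}.
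$$
By Markov's inequality and (11), for large $d$,
$$
\mathbb P_u\Big(\Delta_u^2>\frac{\|\bar\psi\|_2^2}{2n}\Big)\le(8d^{-\zeta})^{q/2}\le4^{-q}.
$$
Outside this event, we use $\|\bar\psi\|_2^2\le p_0(1-p_0)\le p_u(1-p_u)+|\Delta_u|$ to get
$$
\Delta_u^2\le\frac{\max\{p_u(1-p_u),\,|\Delta_u|\}}n .
$$
So $p_0$ is a valid answer for $P_u$.

Now fix the internal randomness of the algorithm, and answer every query by its mean under $P_0$. The queries and the output $\hat\theta$ then do not depend on $u$. By a union bound, all answers are valid except for a $2^{-q}$ fraction of the $u$.

Finally, $\theta_{-u}=-\theta_u$. So a fixed $\hat\theta$ is at distance less than $\|\theta_u\|$ from at most one of $\theta_u$ and $\theta_{-u}$. This proves (b).

**Step 5: part (c).** The density of $\mathbb E_uP_u^n$ is
$$
\sum_{S\subseteq[n]}L_S,\qquad L_S=\varepsilon^{|S|}\,\mathbb E_u\prod_{i\in S}G_u(x_i,y_i).
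$$
Each $G_u$ has mean zero. So the $L_S$ are mutually orthogonal, and $f$ is orthogonal to $L_S$ whenever $|S|>q$. For $1\le|S|=t\le q$, (10) gives
$$
\|L_S\|_2^2=\varepsilon^{2t}\,\mathbb E_{u,u'}\langle G_u,G_{u'}\rangle^t\le(\varepsilon^2\chi)^t .
$$
By Cauchy–Schwarz and (11), the squared difference of the two means of $f$ is at most
$$
\mathrm{Var}_{P_0^n}(f)\sum_{t\ge1}(n\varepsilon^2\chi)^t\le8d^{-\zeta}\,\mathrm{Var}_{P_0^n}(f).\qquad∎
$$

### B.2 Proof of Corollary 4

Use the arms $x$ and $-x$, with $x$ drawn from $P_u$. By Theorem 3(a), Assumption 2 holds with $\Sigma=I$, $\varphi=1/3$ and $\rho=d$.

Apply Lemma D.2 with $\bar\varepsilon=2\varepsilon$ and $\alpha=\|\theta_u\|/3$. Both $\bar\varepsilon^2T=4d^M$ and $\alpha/\bar\varepsilon$ tend to infinity. With budget $C=4\varepsilon T$, the assumed regret bound equals $(1+4\Lambda)\varepsilon T=o(\alpha T)$. So the hypotheses of the lemma hold for large $d$. ∎

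## C Proof of Section 5

Logarithms in this section are in base 2. Norms of functions on the cube refer to the uniform distribution.

**Lemma C.1.** *Let $B,m\ge1$ be integers, $N_0=2048B^2$ and $N=mN_0$. Split $z\in\{\pm1\}^N$ into $m$ blocks of size $N_0$. Let $\nu$ be the mean absolute value of a sum of $N_0$ uniform signs, and define*
$$
p(z)=\prod_{i=1}^m\Big(\frac1\nu\sum_{j\in\text{block }i}z_j\Big).
$$
*Then $\|p\|_1=1$. Moreover, there is a function $F$ with $\|p-F\|_1\le2^{-m}$ whose Fourier coefficients vanish on all sets of size less than $Bm/2$. These coefficients can be computed in time $2^{O(N)}$.*

*Proof.* Consider one block, and let $g=\nu^{-1}\sum_jz_j$, so that $\|g\|_1=1$. The blocks are independent, so $\|p\|_1=1$. By Fact D.1(i), $\nu\ge\sqrt{N_0/2}=32B$.

By duality, the $L_1$ distance from $g$ to the span of the characters of degree at least $B$ equals
$$
\max\{\mathbb E[hg]:\ \|h\|_\infty\le1,\ \deg h<B\}.
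$$
For such an $h$, consider its multilinear extension on the diagonal, $s\mapsto h(s,\dots,s)$. This is a polynomial of degree less than $B$ that is bounded by $1$ on $[-1,1]$. Its derivative at $0$ equals $\nu\,\mathbb E[hg]$. By Fact D.1(iii), $\mathbb E[hg]\le B/\nu\le1/32$.

Hence $g=f+e$, where $f$ contains only characters of degree at least $B$, $\|e\|_1\le1/32$ and $\|f\|_1\le2$. A linear program of size $2^{O(N_0)}$ finds this decomposition.

Expand $p=(f+e)^{\otimes m}$, and let $F$ be the sum of the terms with at least $m/2$ factors $f$. Every character in $F$ has degree at least $Bm/2$. Each omitted term has $L_1$ norm at most $(2/32)^{m/2}=4^{-m}$, and there are at most $2^m$ such terms. ∎

### Proof of Theorem 5

Suppose that such an algorithm exists. We use it to contradict Assumption 3.

**Step 1: parameters.** Let $m$ be a large even integer, and let $J\ge1$ be a constant to be fixed later. Set
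$$
B=\lceil J\log m\rceil,\qquad b=B^2,\qquad k=Bm/2,\qquad L=kb .
$$
Take $N_0,N,\nu,p,F$ from Lemma C.1. Let $\mathbb F$ be the field with $2^b$ elements, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be its trace.

For large $m$ we have $2^b\ge N$, so we can fix distinct points $\beta_1,\dots,\beta_N\in\mathbb F$. Identify $\mathbb F_2^L$ with the polynomials over $\mathbb F$ of degree less than $k$. The LPN secret $s$ is then such a polynomial.

**Step 2: features.** For $a\in\mathbb F^N$ and $\sigma\in\{\pm1\}^N$, define
$$
z_j=\sigma_j(-1)^{\mathrm{Tr}(a_js(\beta_j))}.
$$
If $(a,\sigma)$ is uniform, then so is $z$.

The feature vector $x(a,\sigma)$ has one coordinate for each tuple $((j_1,g_1),\dots,(j_m,g_m))$, where $j_i$ lies in block $i$ and $g_i\in\mathbb F$. That coordinate equals
$$
N_0^{-m/2}\prod_{i=1}^m\sigma_{j_i}\,\mathbb I\{a_{j_i}=g_i\}.
$$
Thus $\|x\|=1$, and $x$ can be computed without knowing $s$. Its dimension $d=(N_02^b)^m$ satisfies $2^m\le d\le2^{2B^2m}$.

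Expanding the product that defines $p$ shows that $p(z)=\langle\theta_0,x\rangle$, where $\theta_0$ depends only on $s$. Its entries have absolute value $(\sqrt{N_0}/\nu)^m\le2^{m/2}$, so $\|\theta_0\|\le d$. Set
$$
\alpha=2^{-N-2}/d,\qquad\theta_\star=\alpha\theta_0 .
$$
Then $\|\theta_\star\|\le1$ and $\mathbb E|\langle\theta_\star,x\rangle|=\alpha$.

**Step 3: labels.** Since $\sum_S|\hat F(S)|\le2^N\|F\|_1\le2^{N+1}$, the numbers $2\alpha|\hat F(S)|$ sum to at most $1$. To generate one sample, select each set $S\subseteq[N]$ with probability $2\alpha|\hat F(S)|$.

- If no set is selected, draw $(a,\sigma,y)$ uniformly.
- If $S$ is selected, draw an LPN sample $(\ell,y_0)$ and a uniform $\sigma$. Draw $a$ uniformly among the solutions of
$$
\sum_{j\in S}\mathrm{Tr}(a_js'(\beta_j))=\ell(s')\quad\text{for all }s'\in\mathbb F_2^L .
$$
Set $y=y_0\,\mathrm{sign}(\hat F(S))\prod_{j\in S}\sigma_j$.

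Output $(x(a,\sigma),y)$.

Every selected set has $|S|\ge k$, so the map $s'\mapsto(s'(\beta_j))_{j\in S}$ is injective. The trace form is nondegenerate, so the linear map from $a$ to the functional on the left side is onto. Since $\ell$ is uniform, $(a,\sigma)$ is uniform and independent of $S$. It follows that
$$
\mathbb E[y\mid a,\sigma]=\sum_S2\alpha|\hat F(S)|\cdot\tfrac12\,\mathrm{sign}(\hat F(S))\prod_{j\in S}z_j=\alpha F(z).
$$
By Jensen's inequality and Lemma C.1,
$$
\mathbb E\,\big|\mathbb E[y\mid x]-\langle\theta_\star,x\rangle\big|\le\alpha\|F-p\|_1\le\alpha2^{-m}=:\bar\varepsilon .
$$
If the pairs $(\ell,y_0)$ are uniform instead, then $y$ is a uniform sign independent of $x$.

**Step 4: running time.** Let $T=\lceil(200\cdot2^md^M/\alpha)^{M+1}\rceil$. Then $\bar\varepsilon^2T\ge600$ and $d^MT^{-1/M}\le\alpha/200$.

Generating $T$ samples and running the algorithm takes time at most $2^{c_1B^2m}$, where $c_1$ depends on $M$ but not on $J$. For large $m$ we have $\log L\le2\log m$, and so
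$$
\frac{c_0L}{\log L}\ge\frac{c_0B^3m}{4\log m}\ge\frac{c_0J}4B^2m .
$$
Fix $J\ge4c_1/c_0$. The running time is then within the limit of Assumption 3.

**Step 5: the distinguisher.** We have $\log\log d\ge\log m$ and $B\le2J\log m$. Hence, for $c=1/(16J^2)$,
$$
d^{\,c/(\log\log d)^2}\le2^{8cJ^2m}=2^{m/2}.
$$
With budget $C=2\bar\varepsilon T$, the expected regret is at most
$$
\alpha T/200+2^{1-m/2}\alpha T\le\alpha T/100
$$
for large $m$. Lemma D.2 now distinguishes LPN samples from uniform pairs with advantage at least $0.9$, for infinitely many $L$. This contradicts Assumption 3. ∎

## D Technical Lemmas

**Fact D.1.** We use the following standard inequalities.

(i) *(Khintchine.)* For uniform $x\in\{\pm1\}^d$, we have $\mathbb E|\langle v,x\rangle|\ge\|v\|/\sqrt2$.

(ii) *(Hypercontractivity; O'Donnell, 2014.)* If $g$ has degree at most $j$ on the cube and $q\ge2$, then $\|g\|_q\le(q-1)^{j/2}\|g\|_2$.

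(iii) *(Bernstein.)* If a real polynomial $g$ of degree at most $B$ satisfies $|g|\le1$ on $[-1,1]$, then $|g'(0)|\le B$.

(iv) *(Matrix Chernoff; Tropp, 2012.)* Let $X_1,\dots,X_n$ be independent $d\times d$ matrices with $0\preceq X_i\preceq\rho I$ and $\mathbb EX_i\preceq I$. Then $\mathbb P(\lambda_{\max}(\sum_iX_i)\ge2n)\le d(e/4)^{n/\rho}$.

**Lemma D.2 (From regret to testing).** *Let $P$ be a distribution on $\mathbb R^d\times\{\pm1\}$, and let $\theta$ satisfy $|\langle\theta,x\rangle|\le1$ almost surely. Put $c(x)=\mathbb E[y\mid x]-\langle\theta,x\rangle$. Suppose that*
$$
\mathbb E|\langle\theta,x\rangle|\ge\alpha,\qquad\mathbb E|c(x)|\le\bar\varepsilon\le\alpha/100,\qquad\bar\varepsilon^2T\ge600 .
$$
*Suppose also that an algorithm has expected regret at most $\alpha T/100$ on the instance with arms $\pm x$ and parameter $\theta$, for all 1-sub-Gaussian noise and every adversary with budget $2\bar\varepsilon T$.*

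*Then one run of the algorithm on $T$ samples distinguishes $P$ from any distribution in which $y$ is a uniform sign independent of $x$. The error probability is at most $0.05$ in each case.*

*Proof.* In round $t$, present the arms $ax_t$ for $a\in\{\pm1\}$. If the algorithm plays $a_t$, return the reward $a_ty_t$. Declare $P$ if $Y=\sum_ta_ty_t\ge\alpha T/2$.

If the labels are independent uniform signs, then so are the $a_ty_t$. By Chebyshev's inequality, the test errs with probability at most $4/(\alpha^2T)\le0.05$.

Under $P$, let $\xi_t=y_t-\mathbb E[y_t\mid x_t]$, which is 1-sub-Gaussian given $x_t$ by Hoeffding's lemma. The reward is $\langle\theta,a_tx_t\rangle+a_t\xi_t+a_tc(x_t)$, and
$$
Y=\sum_t|\langle\theta,x_t\rangle|-\mathrm{Reg}_T+\sum_ta_tc(x_t)+\sum_ta_t\xi_t .
$$
We have $|c|\le2$, and the $a_t\xi_t$ are martingale differences of variance at most $1$. By Chebyshev's inequality, the bounds
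$$
\sum_t|c(x_t)|\le2\bar\varepsilon T,\qquad\sum_t|\langle\theta,x_t\rangle|\ge(\alpha-\bar\varepsilon)T,\qquad\sum_ta_t\xi_t\ge-\bar\varepsilon T
$$
all hold except with probability $6/(\bar\varepsilon^2T)\le0.01$.

Consider the adversary that adds $a\,c(x_t)$ to the reward of arm $a$, and stops once its budget would be exceeded. Regret is nonnegative, so by Markov's inequality the regret against this adversary exceeds $\alpha T/4$ with probability at most $0.04$. When the first bound above holds, that run coincides with ours. Therefore, with probability at least $0.95$,
$$
Y\ge\big(\tfrac34\alpha-4\bar\varepsilon\big)T\ge\alpha T/2 .\qquad∎
$$
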